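# Frequency multiplication and resonances of point processes with refractoriness under strong periodic input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons and particle counters distort periodic signals because they are refractory after each event. For the Poisson process with dead-time, the steady-state response solves an infinite linear system, whose numerical solution for cosine input shows resonances and frequency doubling. Here we obtain explicit solutions. For cosine input and a dead-time of $p/n$ periods, in lowest terms, the output has exactly $n$ harmonics, and at high input rate it tends to a pure cosine modulation at $n$ times the input frequency. For every positive Lipschitz input profile we determine the high-rate resonance curve at every rational frequency, including the interval of phase locking. If the input instead has one zero per period, of order $s>1$, the mean waiting time is governed by a function on the space of planar lattices. After rescaling, it has a limit law when the dead-time is sampled once from a density, but it oscillates between zero and infinity for almost every fixed dead-time. For random dead-times and non-degenerate positive inputs, we give a necessary and sufficient condition for the output to remain modulated at high rate.

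## I. Introduction

A nerve cell that has fired, or a detector that has registered a photon, needs time to recover. The simplest model of such a component has two states. While active, it generates an event at the input rate $\lambda(t)$. It is then refractory for a dead-time, after which it becomes active again. A fixed dead-time $d$ gives the Poisson process with dead-time (PPD), and independent random dead-times give the Poisson process with random dead-time (PPRD). If a fraction $A(t)$ of an ensemble is active, the output rate is $\nu(t)=\lambda(t)A(t)$.

The distortion of periodic signals by refractoriness was studied for auditory neurons in [1]. Deger, Helias, Cardanobile, Atay and Rotter [2] derived a delay differential equation for $A$. For input of frequency $f$ they reduced it to an infinite linear system, which they solved for cosine input by a continued fraction. Evaluating this fraction, they found maxima of the mean output slightly below integer values of $fd$, and a dominant second harmonic near $fd=1/2$. They also showed that integer values of $fd$ give no distortion, a fact later used in photon counting [3].

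Existence of periodic steady states is known for general loss systems [4]. Work on detectors since [2] includes iterative corrections [5], a Markov chain for the event phases, solved numerically for general dead-time [6], and an asymptotic theory of estimation [7]. To our knowledge, the response at high rates has not been determined explicitly away from integer $fd$.

In the following we determine it in the limit $\lambda=L\mu$, $L\to\infty$, with a fixed profile $\mu$. Frequency doubling turns out to be the case $n=2$ of a multiplication law valid at every $fd=p/n$. For positive Lipschitz profiles, each rational frequency has an explicit resonance curve on the scale $1/L$. For profiles with one zero of order $s>1$, the response depends on the arithmetic of $fd$ even at typical frequencies.

Several of our tools come from other fields. The resonance curve is a stochastic counterpart of Adler's locking equation [8] and of the scaling of rotation numbers near rational rotations [9]. The potential that selects the locked phase has the form known for diffusions on a circle [10, 11]. We use the equidistribution of closed horocycles [12, 13] in the manner of [13]; a related limit law for singular sums over rotations is proved in [14]. Averaging by analytic continuation in a parameter follows an idea of Herman [15].

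Section II sets up the steady state, and Section III treats cosine input exactly. Sections IV and V treat positive input and input with a zero. Section VI turns to random dead-times.

## II. Periodic steady state of the ensemble

We measure time in periods of the input, so that $d$ stands for $fd$. Let $\lambda=L\mu$, where $\mu\ge0$ is continuous, has period one, and has finitely many zeros per period. The letters $c,C$ denote positive constants that do not depend on $L$ and may change from line to line.

Let $D_j$ be independent copies of a dead-time $D$ with finite mean $m$. Let $E_j$ be independent standard exponential variables, independent of the $D_j$. The event times are defined by
$$\int_{t_{j-1}+D_j}^{t_j}\lambda(t)\,dt=E_j .\tag{1}$$
As in [6], the phases $t_j \bmod 1$ form a Markov chain. Its transition density is at least $\lambda(t)\exp(-\int_0^1\lambda)$, so by Doeblin's theorem it converges to a unique stationary density $g$. Let $W$ be the stationary mean of the waiting time $t_j-t_{j-1}-D_j$. The output rate and the active fraction are
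$$\nu(t)=\frac{g(t)}{m+W},\qquad A(t)=\int_0^\infty \mathbb E[\nu(t-u-D)]\,e^{-\int_{t-u}^t\lambda}\,du .\tag{2}$$
Thus $g$ is the shape of the output, and $W$ determines its mean.

Stationarity of $g$ says that $\nu=\lambda A$. Differentiating (2) gives the delay equation $A'(t)=\mathbb E\,\nu(t-D)-\nu(t)$. Write $\alpha_k,\beta_k$ for the Fourier coefficients of $A,\nu$, and put $\rho_k=\mathbb E e^{-2\pi ikD}$. Integrating (2) gives $\alpha_0=W\beta_0$, and therefore
$$\alpha_k+q_k\beta_k=\delta_{k,0},\qquad q_0=m,\qquad q_k=\frac{1-\rho_k}{2\pi ik}\quad(k\ne0).\tag{3}$$
Together with $\nu=\lambda A$, this is the linear system of [2].

## III. Solutions for a cosine input

Let $\mu(t)=1+a\cos2\pi t$ with $0<a\le1$, so that $\beta_k=L[\alpha_k+\frac a2(\alpha_{k-1}+\alpha_{k+1})]$. For $k\ge1$, Eq. (3) gives $\alpha_k=0$ if $q_k=0$. Otherwise it gives the recurrence of [2],
$$\alpha_{k+1}+x_k\alpha_k+\alpha_{k-1}=0,\qquad x_k=\frac2a\Big(1+\frac1{Lq_k}\Big).\tag{4}$$
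Since $\operatorname{Re}(1-z)^{-1}\ge1/2$ for $|z|\le1$, $z\neq1$, we have $\operatorname{Im}x_k\ge k/\Lambda$ with $\Lambda=aL/(2\pi)$. Multiply (4) by $\bar\alpha_k$, take imaginary parts and sum. Because $\alpha_k\to0$,
$$\operatorname{Im}(\alpha_{j+1}\bar\alpha_j)=\sum_{k>j,\ q_k\ne0}|\alpha_k|^2\operatorname{Im}x_k,\qquad j\ge0.\tag{5}$$
Hence, if one $\alpha_j$ vanishes, all later ones do. At the first such index we must have $q_j=0$, since otherwise (4) would give $\alpha_{j-1}=0$. The sequence $\alpha_k$ therefore terminates exactly at the first zero of $q_k$, if there is one.

Now let $D=d$ be fixed. For irrational $d$, no $\alpha_k$ vanishes, and by (3) no $\beta_k$ does. For $d=p/n$ in lowest terms, the first zero of $q_k$ is at $k=n$. Define $Q_{n+1}=0$, $Q_n=1$ and $Q_k=x_kQ_{k+1}-Q_{k+2}$ for $1\le k<n$. Then
$$\alpha_k=(-1)^k\alpha_0\frac{Q_{k+1}}{Q_1}\quad(0\le k\le n),\qquad \beta_n=\frac{La}2\alpha_{n-1}\ne0 .\tag{6}$$
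Moreover, $\beta_k=-\alpha_k/q_k\ne0$ for $1\le k<n$, and $\beta_k=0$ for $k>n$.

As $L\to\infty$, we have $x_k=2/a+O(1/L)$ for $k<n$. Let $T_k,U_k$ be the Chebyshev polynomials evaluated at $1/a$, with $U_{-1}=0$. Then $Q_k=U_{n-k}+O(1/L)$. Using $aT_n=U_{n-1}-aU_{n-2}$, we find
$$\frac{\beta_0}{L\alpha_0}=\frac{aT_n}{U_{n-1}}+O(1/L),\qquad \frac{\beta_n}{L\alpha_0}=\frac{(-1)^{n-1}a}{2U_{n-1}}+O(1/L).$$
In particular $W=O(1/L)$, and so $|\beta_k|/\beta_0\le W/|q_k|=O(1/L)$ for $1\le k<n$. We have proved the following.

**Result 1.** *For cosine input and irrational $d$, the output contains every harmonic. For $d=p/n$ in lowest terms, it contains exactly the harmonics $0,1,\dots,n$, at every $L$. For fixed $a$ and $p/n$, uniformly in $t$ as $L\to\infty$,*
$$\nu(t)=\frac1d\left(1+\frac{(-1)^{n-1}}{T_n(1/a)}\cos2\pi nt\right)+O(1/L).\tag{7}$$

Since $T_n(1)=1$, a fully modulated input is converted into a fully modulated cosine of any chosen multiple of its frequency.

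Equation (5) also constrains the resonances at finite $L$. Put $\rho_k=z^k$ for $k\ge1$. Here $z=e^{-2\pi id}$ describes a fixed dead-time, and $z=0$ a dead-time uniform on $[0,1]$. For $|z|\le1$ let $R_k(r)=-1/(x_k+r)$, with $R_k=0$ if $z^k=1$. This map preserves the closed upper half-plane. There it is bounded by $\Lambda/k$ and has Lipschitz constant at most $(\Lambda/k)^2$.

The approximants $R_1\circ\dots\circ R_N(0)$ therefore converge uniformly on $|z|\le1$, with error at most $\Lambda^{2N+1}/(N!\,(N+1)!)$. By (5), the ratios $\alpha_{k+1}/\alpha_k$ lie in the same half-plane. So for the dead-times just described, the limit is $\alpha_1/\alpha_0$.

The limit is analytic for $|z|<1$ and continuous for $|z|\le1$, and $1/W=L(1+a\operatorname{Re}\alpha_1/\alpha_0)$. For $z=0$, each wait starts at a uniform phase. The mean value property thus gives the sum rule
$$\int_0^1\frac{\mathrm dd}{W(d)}=\left(\int_0^1\!\!\int_0^\infty e^{-\int_t^{t+u}\lambda}\,du\,dt\right)^{-1}<L,\tag{8}$$
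where the inequality is Jensen's. Constant input has $1/W=L$, so on average over $d$ the gains at resonances are outweighed by losses elsewhere.

## IV. Transmission of positive periodic input

We now let $\mu$ be any positive Lipschitz profile, and put
$$w=1/\mu,\qquad H_n(t)=\frac1n\sum_{j=1}^n w(t+j/n).$$
Since $A=w\nu/L$, Eq. (3) and $\alpha_0=W\beta_0$ become
$$2\pi ik\,\widehat{(wg)}_k+L(1-\rho_k)\,\hat g_k=0,\qquad LW=\int_0^1wg\,dt .\tag{9}$$
The coefficients of $wg$ are bounded by $\max w$. Hence $\hat g_k\to0$ whenever $L|1-\rho_k|\to\infty$.

Let $L\to\infty$, with a fixed dead-time $d=d_L$ that stays in a compact subset of $(0,\infty)$. If $L|d-p/n|\to\infty$ for every rational $p/n$, then $g\to1$ weakly. Otherwise, along a subsequence,
$$d=\frac pn-\frac{\delta_L}L,\qquad \delta_L\to\delta,\tag{10}$$
with $p/n$ in lowest terms.

Assume (10), and let the probability measure $g_\infty$ be a weak limit point of $g$. Its coefficients vanish for $k\notin n\mathbb Z$, so it has period $1/n$. For $k\in n\mathbb Z$ we have $L(1-\rho_k)\to-2\pi ik\delta$, and in the limit of (9) periodicity allows us to replace $w$ by $H_n$. Consequently, for some constant $b$,
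$$(H_n-\delta)\,g_\infty=b\,dt,\qquad LW\to\delta+b .$$
If $\delta$ is outside the range of $H_n$, normalization determines $b$ and $g_\infty$. If $\delta$ is in the range, then $1/|H_n-\delta|$ is not integrable, because $H_n$ is Lipschitz. This forces $b=0$.

**Result 2.** *Let $\mu$ be positive and Lipschitz, and let $L\to\infty$ with $d$ in a compact subset of $(0,\infty)$.*

*(a) If $L|d-p/n|\to\infty$ for all rationals $p/n$, then $g\to1$ weakly and $LW\to\int_0^1w$.*

*(b) If (10) holds with $\delta\notin[\min H_n,\max H_n]$, then*
$$g\to\frac b{H_n-\delta}\ \text{ weakly},\qquad LW\to\delta+b,\qquad \frac1b=\int_0^1\frac{dt}{H_n(t)-\delta}.\tag{11}$$

*(c) If (10) holds with $\delta\in[\min H_n,\max H_n]$, then $LW\to\delta$, and every limit point of $g$ is supported on $\{H_n=\delta\}$.*

At $\delta=0$, the limiting output is proportional to the harmonic mean of the $n$ shifted inputs $\mu(t+j/n)$. This extends frequency multiplication to arbitrary positive profiles. For the cosine with $a<1$, summing the Fourier series of $w$ over multiples of $n$ gives
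$$H_n(t)=\sqrt{\frac{1-a_n^2}{1-a^2}}\;\frac1{1+(-1)^{n-1}a_n\cos2\pi nt},\qquad a_n=\frac1{T_n(1/a)} .\tag{12}$$
So for this input the interval in (c) has positive length at every rational frequency.

The limit of $LW$ is an average of $H_n$, and it is therefore smallest at $\delta=\min H_n$. For $n=1$, and in physical units, this is the frequency with $p/f=d+1/\max\lambda$. This locates, to leading order, the maxima below $f=p/d$ observed in [2].

### The locking interval

Assume now that $\min H_n<\delta<\max H_n$. We determine which root of $H_n=\delta$ carries the output, and how accurately the mean interval $d+W$ locks to $p/n$.

Put $Z_y=\sum_{j=1}^n w(y+jp/n)E_j-n\delta$. For $\zeta<\min_j\mu(y+j/n)$, define
$$G(y,\zeta)=\mathbb E\int_0^{Z_y}e^{\zeta u}du=\frac1\zeta\left(\frac{e^{-n\delta\zeta}}{\prod_{j=1}^n(1-\zeta w(y+j/n))}-1\right).$$
Because $\delta>0$, this function increases strictly from $-\infty$ to $+\infty$ in $\zeta$. Its unique root $\xi(y)$ is continuous. It has the sign of $\delta-H_n(y)$, since $G(y,0)=n(H_n(y)-\delta)$. Let
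$$S(y)=\int_0^y\xi,\qquad \sigma=S(1),\qquad V(y)=\begin{cases}\sup_{u\ge y}S(u)-S(y),&\sigma\le0,\\ \sup_{u\le y}S(u)-S(y),&\sigma\ge0.\end{cases}\tag{13}$$
The two expressions agree when $\sigma=0$. The function $V\ge0$ is Lipschitz and has period $1/n$. Its maximum $V^*=V(y^*)$ is positive because $\xi$ takes both signs.

Consider $n$ steps starting at $t_0=y$, and let $\Delta=t_n-t_0-p$. Its stationary mean is $J=n(d+W)-p$. For a periodic Lipschitz function $\phi$, put
$$G_\phi(y)=\mathbb E_y\int_0^{L\Delta}e^{L[\phi(y+u/L)-\phi(y)]}\,du .$$
A primitive of $e^{L\phi}$ is a linear function plus a periodic one. Stationarity therefore gives
$$\int_0^1e^{L\phi}\,G_\phi\,g\,dy=LJ\int_0^1e^{L\phi}\,dy .\tag{14}$$

Write $\xi^+=\max(\xi,0)$. Choose $\eta_0,\epsilon>0$ such that $\xi^+(y)+\eta_0\le(1-\epsilon)\mu(y+j/n)$ for all $y,j$. Call $\phi$ admissible if $\phi'\le\xi^++\eta_0$ almost everywhere. We need two properties of a fixed admissible $\phi$, valid for large $L$:

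1. $|G_\phi|\le C$ everywhere.
2. Let $0<\eta\le\eta_0$. If $\pm(\phi'-\xi)\ge\eta$ on a neighborhood of a compact set, then $\pm G_\phi\ge c$ on that set.

To prove them, put $\Sigma=E_1+\dots+E_n$. By (1), $-C\le L\Delta\le C\Sigma$. If $\Delta>0$, the $n$ waiting intervals cover $[y,y+\Delta]$ once the $j$th is shifted by $-jp/n$. Hence $L\int_y^{y+\Delta}(\xi^++\eta_0)\le(1-\epsilon)\Sigma$. The integral in $G_\phi$ is thus bounded by $C(1+\Sigma)e^{(1-\epsilon)\Sigma}$, which has finite mean. This proves property 1.

For fixed $E_j$, we have $L\Delta-Z_y\to0$ uniformly in $y$. Take $y_L\to y$ in the compact set of property 2, with the upper sign. The exponent in $G_\phi(y_L)$ is at least $(\xi(y)+\eta+o(1))u$ for $u>0$, and at most this for $u<0$. By the domination just shown, $\liminf G_\phi(y_L)\ge G(y,\xi(y)+\eta)>0$. Compactness gives property 2. The lower sign is treated in the same way.

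Let $\sigma\le0$, and fix a small $\eta>0$. The function $\sup_{u\ge y}S(u)$ is non-increasing, with derivative $0$ or $\xi$ almost everywhere. Hence $\xi\le-V'\le\xi^+$. We insert three admissible functions into (14).

First take $\phi_1(u)=[S(u)-S(y^*)-\eta|u-y^*|]^+$ on $[y^*,y^*+1]$. It vanishes at both ends, so it extends periodically, and $\max\phi_1\ge V^*-\eta$. Property 2 gives $G_{\phi_1}\le0$ on $\{\phi_1\ge\eta\}$, so the left side of (14) is at most $Ce^{L\eta}$. Since $\phi_1$ is Lipschitz, $L\int e^{L\phi_1}\ge c\,e^{L\max\phi_1}$. Therefore
$$J\le Ce^{-L(V^*-2\eta)} .\tag{15}$$

Next choose a short interval around $y^*$ on which $V\ge V^*-\eta$, and a periodic Lipschitz function $\chi$ with $\chi'=1$ outside it. Take $\phi_2=-V+\eta'\chi$, with $\eta'>0$ so small that $|\eta'\chi|\le\eta$ and $|\eta'\chi'|\le\eta_0$. On $\{V\le V^*-2\eta\}$ we have $G_{\phi_2}\ge c$. On the complement, $\phi_2\le-V^*+3\eta$. Everywhere, $\phi_2\le\eta$. Equations (14) and (15) then give
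$$\int_0^1e^{L(V^*-V)}g\,dy\le CLe^{4\eta L}.$$

Finally, if $\sigma<0$, take $\phi_3(y)=-(1-\eta)V(y)+\eta(S(y)-\sigma y)$. Then $\phi_3'\ge\xi+\eta|\sigma|$, so $G_{\phi_3}\ge c$ everywhere. Since $\max\phi_3-\min\phi_3\le V^*+O(\eta)$, Eq. (14) gives $LJ\ge c\,e^{-L(V^*+O(\eta))}$.

For $\sigma\ge0$ we have $-V'\le\xi$. Define $\phi_1$ by the same formula on $[y^*-1,y^*]$, take $\phi_2=-V-\eta'\chi$, and keep $\phi_3$ if $\sigma>0$. These functions are admissible, and property 2 applies with the opposite signs. The same estimates follow with $-J$ in place of $J$. Letting $\eta\to0$ proves the next result.

**Result 3.** *Let $\mu$ be positive and Lipschitz, and let (10) hold with $\min H_n<\delta<\max H_n$. Then*
$$\int_0^1e^{L(V^*-V)}g\,dy=e^{o(L)},\qquad \Big|d+W-\frac pn\Big|\le e^{-LV^*+o(L)} .\tag{16}$$
*The second relation is an equality if $\sigma\ne0$. If $V$ has a unique maximizer $y^*$ modulo $1/n$, then $g$ converges weakly to equal point masses at the $n$ phases $y^*+j/n$.*

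Near a maximizer, $V$ equals a constant minus $S$, so every maximizer is a local minimum of $S$. For the cosine with $a<1$, Eq. (12) shows that there is only one modulo $1/n$, namely the root of $H_n=\delta$ at which $H_n$ decreases.

## V. Transmission of input with a zero

For positive input, $LW$ converges at every fixed dead-time. As we will show, a single zero changes both the scaling and the convergence. Assume that $\mu>0$ outside the integers, and that
$$\mu(t)/|t|^s\to\kappa>0\quad(t\to0),\qquad s>1 .\tag{17}$$
The fully modulated cosine, shifted by half a period, has $s=2$ and $\kappa=2\pi^2$.

Put $h=(\kappa L)^{-1/(s+1)}$ and $Y_j=(t_j-jd)/h$. Then (1) reads
$$\int_{Y_{j-1}}^{Y_j}\ell_j(y)\,dy=E_j,\qquad \ell_j(y)=hL\mu(jd+hy).$$
Place step $j$ at the abscissa $x=jh$. The zeros of the $\ell_j$ form a lattice of covolume one,
$$\Gamma_{h,d}=\{(jh,\,(k-jd)/h):j,k\in\mathbb Z\}.\tag{18}$$
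We write its points as $\gamma=(x_\gamma,y_\gamma)$, and call a vertical line through a lattice point a column.

Each column carries an independent, continuous, increasing random map $F$, defined by $\int_y^{F(y)}\ell=E$. A path moves to the right and jumps upward by these maps. By (17), $\ell(y)\ge cr^s$, where $r$ is the distance to the nearest lattice point in the column. Also, $\ell(y_\gamma+u)\to|u|^s$ locally uniformly as $h\to0$.

Call a lattice $\Gamma$ of covolume one *generic* if it has no nonzero vertical vector. For such a lattice we define a limit model, in which the column through $\gamma$ has $\ell(y)=|y-y_\gamma|^s$. The columns are now dense. We define the path across a strip $(x,x+X]\times\mathbb R$ as the supremum, over finite sets of columns in the strip, of the composition of their maps from left to right. Adding a map raises the result, and finite compositions are continuous. Paths across adjacent strips therefore concatenate.

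In both models, paths are monotone in their starting height, use independent maps in disjoint strips, and are invariant in law under lattice translations. Let $M(x,y;X)$ be the mean rise across a strip of width $X$ from the point $(x,y)$, and put $M(X)=M(0,0;X)$. In the original model, $M(X)/X\to W/h^2$ as $X\to\infty$. In the limit model we define
$$\Phi_s(\Gamma)=\lim_{X\to\infty}M(X)/X .\tag{19}$$

Fix a generic $\Gamma$, and a sequence with $h\to0$ and $\Gamma_{h,d}\to\Gamma$, meaning that suitable bases converge. We show that the limit (19) exists and that $W/h^2\to\Phi_s(\Gamma)$. The first two steps hold in the limit model and, uniformly for small $h$, in the original one.

**Crossing estimate.** Let $I$ be a finite union of bounded intervals of heights, and put $c_\gamma=\min(1,\operatorname{dist}(y_\gamma,I)^{-s})$. For $h\le1/4$, a jump of length $u$ contains a set of measure at least $u/2-2$ on which $\ell\ge c$. So every jump has length at most $C(1+E)$. The part of a jump that lies in $I$ also has measure at most $CE\operatorname{dist}(y_\gamma,I)^{-s}$, where $\gamma$ is the point of the column nearest to $I$. Together, these bound that part by $C(1+E)c_\gamma$.

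For $0\le v\le1$ we have $\mathbb Ee^{v(1+E)/2}\le e^{2v}$. The exponential Markov inequality therefore gives
$$\mathbb P[\text{the path crosses all of }I\text{ within a strip}]\le\exp\Big(-\theta|I|+2\sum_{\gamma\in\text{strip}}c_\gamma\Big),\tag{20}$$
where $\theta>0$ depends only on $\mu$.

Put $R=\max(1,4/\theta)$. Since $\Gamma$ is generic, some box $[-\eta,\eta]\times[-R,R]$ contains no nonzero point of $\Gamma$, nor of any nearby lattice. In every strip of width $\eta$, the heights $y_\gamma$ are then $R$-separated. For $I=[y,y+u]$, the sum in (20) is at most $u/R+C$. Hence the rise across such a strip exceeds $u$ with probability at most $Ce^{-\theta u/2}$. By concatenation, the rise across any strip of fixed width has a uniformly bounded second moment.

**Existence of the slope.** Choose $B$ so that every axis-parallel square of side $B$ contains a point of each of our lattices. A path started at a lattice point in $[x-B,x]\times[y,y+B]$ stays above the path from $(x,y)$. One started in $[x,x+B]\times[y-B,y]$ stays below it. Thus, for $X\ge B$,
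$$M(X-B)-B\le M(x,y;X)\le M(X+B)+B .$$
By the crossing estimate, $|M(x,y;X)-M(X)|\le C$, with $C$ independent of $x,y,X$. Concatenating $k$ strips gives $|M(kX)-kM(X)|\le kC$. Since $M$ is non-decreasing, the slope exists, and
$$\Big|\lim_{X'\to\infty}\frac{M(X')}{X'}-\frac{M(X)}X\Big|\le\frac CX .\tag{21}$$

**Convergence on a finite strip.** Fix a width $X$ that is not the abscissa of a point of $\Gamma$. Start at the origin, and stop all paths at a height $U$, replacing each $F$ by $\min(F,U)$ on $[0,U]$.

In the limit model, $F'(y)=|y-y_\gamma|^s/|F(y)-y_\gamma|^s$. For $|y_\gamma|\ge2U$, the stopped map therefore has Lipschitz constant at most $\exp(CE_\gamma|y_\gamma|^{-s-1})$. By the separation of heights, the product of these bounds over the strip is almost surely finite. The remaining maps are finite in number and uniformly continuous. Hence there is a random non-decreasing function $\Omega$, with $\Omega(\epsilon)\to0$ as $\epsilon\to0$, that has the following property. Inserting errors of total size $\epsilon$ into the ordered composition of any finite set of these maps changes its value by at most $\Omega(\epsilon)$.

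Take $K>2U$ such that $\pm K$ are not heights of points of $\Gamma$. For small $h$, the points of $\Gamma_{h,d}$ and of $\Gamma$ in $(0,X]\times[-K,K]$ correspond one to one. They have the same horizontal order, because $\Gamma$ is generic. Give corresponding maps the same exponential variable. These finitely many stopped maps then converge uniformly as $h\to0$.

All other columns of $\Gamma_{h,d}$ move the stopped path by at most $Z=C\sum_jE_j|y_{\gamma_j}|^{-s}$ in total, where $\gamma_j$ is the point of column $j$ nearest to $[0,U]$. Since $s>1$, the separation of heights gives $\mathbb EZ\le C_XK^{1-s}$. So the stopped path differs by at most $\Omega(Z+o(1))$ from the stopped limit path built from the points with $|y_\gamma|\le K$.

Let $h\to0$ and then $K\to\infty$. The stopped paths converge in distribution. The uniform second moments allow $U\to\infty$, so $M(X)$ converges to its value in the limit model. Letting $X\to\infty$ in (21), we obtain
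$$W/h^2\to\Phi_s(\Gamma).\tag{22}$$

**Range of $\Phi_s$.** By concatenation, $\Phi_s$ lies between the infimum and the supremum of $M(x,y;X)/X$ over $(x,y)$, for every $X$.

To obtain small values, take the generic lattice spanned by $(\epsilon,0)$ and $(\sqrt2\,\epsilon,1/\epsilon)$. Its points lie on horizontal rows a distance $1/\epsilon$ apart. For an integer $k\ge1$, let $I$ consist of the heights in $[y,y+k/\epsilon]$ at distance at least $1/(4\epsilon)$ from all rows. Then $|I|=k/(2\epsilon)$, and for $X\ge\epsilon$ the sum in (20) is at most $CkX\epsilon^{s-1}$. Choose $X=c\epsilon^{-s}$ with $c$ small. The rise then exceeds $k/\epsilon$ with probability at most $e^{-\theta k/(4\epsilon)}$. Its mean is at most $C/\epsilon$, so $\Phi_s\le C\epsilon^{s-1}$, with constants independent of $\epsilon$.

To obtain large values, take a generic lattice with primitive vector $v=(N^{-2},N^{-1})$, for a large integer $N$. The lattice lines parallel to $v$ meet each horizontal line at spacing $N$. So for any $(x,y)$ there is a lattice point $\gamma$ in $[x,x+2N]\times[y-1/N,y]$. The path from $(x,y)$ lies above the path from $\gamma$ that uses only the maps at $\gamma+jv$, $1\le j\le N^3$.

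Relative to the current lattice point, this second path loses at most $1/N$ per step. Call a step good if its exponential variable exceeds $\int_{-1}^1|u|^sdu$. A good step takes any relative height of at least $-1$ to at least $1$. Except with probability at most $N^3e^{-cN}$, every run of $N$ consecutive steps contains a good one. In that case the relative height never falls below $-1$, and the original path rises by at least $N^2-2$ within width $3N$. Hence $\Phi_s\ge(N^2-2)/(6N)$ for large $N$.

**Typical dead-times.** We use the following equidistribution theorem ([12] for the uniform density, [13, Sec. 5] in general). If $d$ has a probability density, then as $h\to0$ the lattice $\Gamma_{h,d}$ converges in distribution to the Haar probability measure on lattices of covolume one. This measure has full support, and almost every lattice is generic.

In particular, every lattice is a limit of lattices $\Gamma_{h,d}$ with $h\to0$. A diagonal argument in (22) then shows that $\Phi_s$ is continuous on the generic lattices. Skorokhod's representation theorem and (22) give convergence of $W/h^2$ in distribution.

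Finally, fix a nonempty open set $O$ of lattices and $h_0>0$. The set of $d$ with $\Gamma_{h,d}\notin O$ for all $h<h_0$ is null, since otherwise a density supported on it would contradict equidistribution. Using a countable base, we conclude that for almost every $d$, every lattice is a limit point of $\Gamma_{h,d}$ as $h\to0$. Together with the range of $\Phi_s$, this proves the following.

**Result 4.** *Let $\mu$ be positive outside the integers and satisfy (17), and put $h=(\kappa L)^{-1/(s+1)}$. If $L\to\infty$ and $\Gamma_{h,d}$ tends to a generic lattice $\Gamma$, then $W/h^2\to\Phi_s(\Gamma)$. The function $\Phi_s$ depends only on $s$. It is continuous on the generic lattices, with infimum $0$ and supremum $\infty$.*

*If the fixed dead-time $d$ is sampled once from a density, then $W/h^2$ converges in distribution to $\Phi_s$ of a Haar-random lattice. For almost every individual $d$,*
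$$\liminf_{L\to\infty}L^{2/(s+1)}W=0,\qquad \limsup_{L\to\infty}L^{2/(s+1)}W=\infty .\tag{23}$$

For the cosine, the typical scale of $W$ thus changes from $L^{-1}$ at every depth $a<1$ to $L^{-2/3}$ at $a=1$.

## VI. Random dead-time

We return to positive Lipschitz profiles and allow the law of $D$ to depend on $L$ in an arbitrary way. Put $\psi_k=L(1-\rho_k)$. By (9), $g\to1$ weakly if $|\psi_k|\to\infty$ for all $k\ne0$.

For the converse, write $e_k=e^{-2\pi ikD}$. Since $L\,\mathbb E|1-e_k|^2=2\operatorname{Re}\psi_k$, the Cauchy–Schwarz inequality gives
$$|\psi_{k+l}-\psi_k-\psi_l|=L\,\big|\mathbb E(1-e_k)(1-e_l)\big|\le2\sqrt{|\psi_k\psi_l|}.$$
If $\psi_n$ is bounded along a subsequence, so is $\psi_k$ for every multiple $k$ of $n$. If also $g\to1$, then (9) forces $\hat w_k=0$ for all nonzero multiples of $n$. This means that $H_n$ is constant.

**Result 5.** *Let $\mu$ be positive and Lipschitz, with no $H_n$ constant; by (12) this includes the cosine with $0<a<1$. For any sequence of dead-time laws with finite means, $g\to1$ weakly as $L\to\infty$ if and only if*
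$$L\,\big|1-\mathbb Ee^{-2\pi ikD}\big|\to\infty\qquad\text{for every }k\ne0 .\tag{24}$$

The critical amount of jitter can be treated explicitly. Let $D=p/n-\delta_L/L+\zeta$, with $p/n$ in lowest terms and $\delta_L\to\delta$. Suppose that $\mathbb E\zeta=0$, $L\,\mathbb E\zeta^2\to2v>0$ and $L\,\mathbb E|\zeta|^3\to0$. Then $|\psi_k|\to\infty$ for $k\notin n\mathbb Z$, and $\psi_k\to-2\pi ik\delta+4\pi^2vk^2$ for $k\in n\mathbb Z$.

As in Section IV, every limit point of $g$ has period $1/n$ and solves $vg_\infty''=((H_n-\delta)g_\infty)'$ in the sense of distributions. This is the stationary Fokker–Planck equation for a tilted periodic potential [16]. Integrating once shows that its periodic solutions form a one-dimensional space. Hence $g$ converges weakly to the density
$$g_\infty(t)\propto\int_t^{t+1}\exp\Big(-\frac1v\int_t^u(H_n-\delta)\Big)\,du .\tag{25}$$

For example, take gamma-distributed dead-times with mean $m=p/n$ and shape $r\ge1$. Equation (25) applies, with $\delta=0$, when $r/L\to m^2/(2v)$. On the other hand, $|\rho_k|=(1+(2\pi km/r)^2)^{-r/2}\le1-c_k/r$ for $k\ne0$, with $c_k>0$. So (24) holds whenever $r=o(L)$. In this family, frequency multiplication at high rate requires a standard deviation of order at most $L^{-1/2}$ periods.

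## VII. Discussion

We have solved the periodic input–output relation of [2] in finite terms for cosine input at every rational $fd$, and asymptotically for general positive profiles. The frequency doubling and the displaced maxima found there are special cases of the multiplication law (7) and the resonance curve (11). For cosine input, the presence of all harmonics, stated in [2], holds exactly when $fd$ is irrational.

The solutions also show two distinctions that emerge at high rates. First, a single zero of order $s>1$ makes the rescaled waiting time depend on the lattice (18), so that it has no limit at almost every dead-time. Second, fixed and gamma-distributed dead-times, which behave similarly in the examples of [2], separate in this limit. For positive Lipschitz input, a gamma law of fixed shape gives a flat output, whereas a fixed dead-time can multiply the frequency.

The termination of the spectrum, the solution (6) and the sum rule (8) hold at every input rate. The other results are asymptotic, and we have not estimated the rate of convergence in Results 2, 4 and 5. Section V does not cover zeros of order $s\le1$, several zeros per period, or inputs that vanish on an interval.
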